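# Paired Comparisons and the Exact Order of the Worst-Case Risk Under Biased Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a selection bias model, each observation has a density proportional to a known biasing function times an unknown density $e^g$, with $g$ in a class $\mathcal G$. For squared Hellinger loss averaged over the biasing functions, this article determines the worst-case minimax risk over all designs within universal constant factors. The result holds for every sample size and every class that meets a separability condition. No boundedness, convexity or smoothness is assumed, and no logarithm is lost. The risk is given by a packing index of paired comparisons with handicaps, so two-point designs are least favorable up to a constant. The estimator also satisfies an oracle inequality when the true laws lie outside the model but are dominated by it. When the biasing functions are chosen sequentially, and each has a finite Kullback-Leibler radius, the cumulative risk is at most eight times that of forecasting paired comparisons under squared error. For Hilbert balls with a bounded kernel and a finite dimensional null space, the index reduces to a formula in eigenvalues.

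*AMS subject classifications.* Primary 62G07, 62C20; secondary 62J15.

*Key words and phrases.* Biased sampling, Hellinger distance, least favorable design, local entropy, minimax risk, paired comparisons, smoothing spline.

## 1 Introduction

Let $(t_i,X_i)$, $i=1,\dots,n$, be independent pairs, where $t_i$ has a law $m$ on $\mathcal T$ and, given $t_i=t$, $X_i$ has the law

$$P_{t,g}(dx)=\frac{e^{g(x)}w_t(dx)}{\int e^g\,dw_t} \tag{1.1}$$

on $\mathcal X$. The measures $w_t$ are known and are called the *design*. The log density $g$ is known only to belong to a class $\mathcal G$. This article asks how hard the biasing can make the estimation problem, and which feature of $\mathcal G$ decides the answer.

**Example 1.1** *Weighted and truncated samples.* Let $w_t(dx)=w(t,x)dx$. A finite $\mathcal T$ gives the model of Vardi (1985). Indicator functions $w(t,\cdot)$ give randomly truncated data. □

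**Example 1.2** *Conditional exponential models.* Taking $(t,x)$ as the outcome lets $g$ depend on $t$. A linear space $\mathcal G$ then gives canonical generalized linear models, and multinomial logit models with arbitrary choice sets. □

**Example 1.3** *Paired comparisons.* Let $t=(x,y,h)$ and $w_t=e^{-h}\delta_x+\delta_y$. The outcome is $x$ rather than $y$ with log odds $g(x)-g(y)-h$. This is the model of Bradley and Terry (1952) with a known handicap $h$. □

Gill, Vardi and Wellner (1988) gave the large sample theory of Vardi's estimator for finite $\mathcal T$. Gu (1992) allowed a general $\mathcal T$, proposed to average the loss over $m$, and obtained rates for a penalized likelihood estimator in a reproducing kernel Hilbert space. His rates rest on conditions on eigenvalues and eigenfunctions, and on the assumption that variances under the estimate are uniformly comparable with those under the truth. Efromovich (2004) found sharp minimax results for smooth densities and a single biasing function. Bamio and de Uña-Álvarez (2026) applied the spline estimator to doubly truncated data.

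For general classes, minimax rates usually come from the Hellinger entropy of the family of laws, following Le Cam (1973), Birgé (1983) and Yang and Barron (1999). In this way Shrotriya and Neykov (2022) obtained exact orders for convex classes of bounded densities, and Bilodeau, Foster and Roy (2023) obtained rates within logarithms for bounded conditional densities. Without boundedness, Baraud and Chen (2020) proved a bound of order $(d/n)\log(n/d)$ for regression in a one-parameter exponential family over a class of VC dimension $d$. These results do not settle (1.1). The normalizing integral can depend on $g$ in a very complicated way, and the local Hellinger entropy can be infinite for a very simple class (Example 8.1).

The main result, Theorem 2.1, is that under a separability condition the worst-case minimax risk lies between two universal multiples of $\Gamma_n(\mathcal G)/n$. The index $\Gamma_n$ involves only the comparisons of Example 1.3. Shattering dimensions are too coarse for such a statement, since classes with the same dimensions up to a factor of two can have rates $1/n$ and $(\log n)/n$. The theorem concerns the worst design, and a particular design may be easier. The estimator is not a penalized likelihood estimator, and no claim is made about its computational cost.

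The proofs borrow several ideas. The tournaments follow the $\rho$-estimators of Baraud, Birgé and Sart (2017). Worst-case local entropy was used in classification by Zhivotovskiy and Hanneke (2018). Comparing an observation with a simulated one is the method of Gutmann and Hyvärinen (2012) and Ma and Collins (2018). The averaging over subsamples in Section 5 is close to the leave-one-out arguments of Montasser (2026) and Hanneke and Shaeiri (2026) for robust classification. The filtering in Section 6 is a form of boosting (Schapire, 1990).

Section 2 states the main theorem, and Section 3 proves the lower bound. The upper bound takes three steps: an optimal estimator for paired comparisons in Section 4, an estimator of fixed accuracy for any design in Section 5, and their combination in Section 6. Section 7 treats sequential designs. Section 8 evaluates the index for smoothing spline classes.

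## 2 The Risk and the Comparison Index

Let $\mathcal X$ be a standard Borel space and $\mathcal G$ a nonempty class of real measurable functions on it. In a design, $\mathcal T$ is any measurable space, and $w_t$ has a jointly measurable density with respect to some Markov kernel. Let $\mathcal G_w$, assumed nonempty, consist of the $g\in\mathcal G$ with $0<\int e^gdw_t<\infty$ for all $t$. Write $p_{t,g}>0$ for the density of $P_{t,g}$ with respect to $w_t$.

For laws with densities $p,q$, put $H^2=\int(\sqrt p-\sqrt q)^2$ and $\Delta=\int(p-q)^2/(p+q)$. Then

$$H^2\le\Delta\le2H^2,\qquad \|P-Q\|_1\le2H,\qquad H^2\le2 .$$

For numbers $\eta,\eta'\in[0,1]$, $H(\eta,\eta')$ refers to Bernoulli laws, so $|\eta-\eta'|\le H(\eta,\eta')$. If the true conditional laws are $P=(P_t)$, the loss of $Q=(Q_t)$ is

$$L(Q)=\int H^2(Q_t,P_t)\,m(dt).$$

This is Gu's criterion with $H^2$ in place of the symmetrized Kullback-Leibler divergence. The change is necessary here, because the latter has infinite minimax risk even for a single unrestricted log odds. Define

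$$R_n(\mathcal G)=\sup_w\ \inf_{\hat P}\ \sup_{m,\ g\in\mathcal G_w}E_{m,g}\,L(\hat P).$$

Estimators may be randomized. By convexity of $H^2$, the randomization can be averaged out.

For $z=(x,y,h)\in\mathcal Z=\mathcal X^2\times\mathbb R$, put

$$a_g(z)=g(x)-g(y)-h,\qquad \eta_g=\frac1{1+e^{-a_g}},\qquad \varphi_g=2\eta_g-1=\tanh(a_g/2).$$

Throughout, $\nu$ is a finitely supported measure on $\mathcal Z$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. The *comparison index* is

$$\Gamma_n(\mathcal G)=\sup\Big\{\min_{i\ne j}\|\varphi_{g_i}-\varphi_{g_j}\|_\nu^2:\ \nu(\mathcal Z)\le n,\ \ \max_j\|\varphi_{g_j}\|_\nu^2\le\log N\Big\}, \tag{2.1}$$

where the supremum is over $\nu$, $N\ge2$ and $g_1,\dots,g_N\in\mathcal G$. It measures how far apart $N$ members can be on comparisons that all of them make nearly fair. It is nondecreasing in $n$ and in $\mathcal G$, and $\Gamma_n\le4n$.

**Assumption A.1.** For every design, $\mathcal G_w$ has a countable subset $\mathcal G_0$ such that $\inf_{g'\in\mathcal G_0}\int H^2(P_{t,g},P_{t,g'})\,dm=0$ for all $m$ and all $g\in\mathcal G_w$.

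A.1 serves only measurability. It holds for countable classes and for the classes of Section 8. Below, $C$ and $c$ are positive universal constants that may change from line to line.

**Theorem 2.1** *Under A.1, for every $n\ge1$,*

$$\frac{\Gamma_n(\mathcal G)}{1000\,n}\le R_n(\mathcal G)\le C\,\frac{\Gamma_n(\mathcal G)}n .$$

*More precisely:*

*(a) The lower bound remains valid if $m$ is known, $\mathcal T$ is finite, and each $w_t$ is supported on at most two points.*

*(b) For every design there is an estimator $\hat P$ such that, for every $m$ and all true conditional laws of the form $P_t(dx)=p(t,x)w_t(dx)$,*

$$E\,L(\hat P)\le C\Big\{\inf_{g\in\mathcal G_w}L(P_{\cdot,g})+\frac{\Gamma_n(\mathcal G)}n\Big\}.$$

Thus, in the worst case, passing from two-point designs to arbitrary ones costs only a constant factor, and so does ignorance of $m$. Part (b) also covers wrongly specified biasing functions, provided the true ones vanish wherever the specified ones do.

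## 3 The Lower Bound and Two Lemmas

*Proof of Theorem 2.1(a):* Take $\nu$ and $g_1,\dots,g_N$ as in (2.1), with squared separation $\delta$. Points with $x=y$ add nothing to the separation, so remove them. Give each remaining $z$ the measure $w_z$ of Example 1.3 and the probability $\nu\{z\}/(16n)$. Put the rest of $m$ on a stratum whose measure is a point mass.

The Kullback-Leibler divergence of Bernoulli$(\eta_g)$ from a fair coin is at most $\varphi_g^2$. So the law of the sample under each $g_j$ has divergence at most $(\log N)/16$ from one fixed law. Any guess of a uniformly distributed $j$ therefore errs with probability at least $0.3$, by Fano's inequality if $N\ge3$ and by Pinsker's if $N=2$.

Given $\hat P$, put $\hat\varphi(z)=2\hat P_z\{x\}-1$ and guess the $j$ with $\varphi_{g_j}$ nearest to $\hat\varphi$. When the guess errs,

$$L(\hat P)\ge\|\hat\varphi-\varphi_{g_j}\|_\nu^2/(64n)\ge\delta/(256n).$$

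Since $0.3/256>1/1000$, the claim follows. □

Note that only finitely many functions and points are involved. For continuous functions on an interval, the atoms may be replaced by short intervals, so the bound also holds within Example 1.1.

The proof of (b) occupies the rest of this section and Sections 4–6. Replace $\mathcal G$ by the countable subset of A.1, which does not increase $\Gamma_n$, and enumerate it. Every selection below takes the first eligible member and is therefore measurable.

Suppose first that $\Gamma_n<1$. Given $g,g',x,y$, let $v=g-g'$ and choose $h$ so that $\varphi_g(z)=-\varphi_{g'}(z)$. Their common absolute value is $\tau=\tanh(|v(x)-v(y)|/4)$. A point mass at $z$ in (2.1) gives $\Gamma_n\ge4\min(n\tau^2,\log2)$, whence $\tau^2\le\Gamma_n/(4n)$. So $v$ has oscillation at most $C(\Gamma_n/n)^{1/2}$, and $H^2(P_{t,g},P_{t,g'})\le C\Gamma_n/n$. Any fixed member of the model then satisfies (b).

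From now through Section 6, assume $\Gamma_n\ge1$ and put $\Gamma=2\Gamma_n$.

**Lemma 3.1** *Let $\nu(\mathcal Z)\le n$, $s>0$ and $\delta\ge\Gamma$. Every nonempty subset of $\{g:\|\varphi_g\|_\nu^2\le s\}$ contains a net of squared radius $\delta$, for the distance $\|\varphi_g-\varphi_{g'}\|_\nu$, with at most $\exp(\Gamma s/\delta)$ members.*

*Proof:* Suppose $N\ge2$ members have squared separation at least $\delta$. Multiplying $\nu$ by $\min(1,s^{-1}\log N)$ in (2.1) gives $\Gamma_n\ge\delta\min(1,s^{-1}\log N)$. As $\delta>\Gamma_n$, it follows that $\log N\le\Gamma s/\delta$. Now select the net greedily. □

Let $T(g,g')=-T(g',g)$ be bounded on a subset of $\mathcal G$. A *$\delta$-winner* is a member that minimizes $\sup_{g'}T(g,g')$ within $\delta$.

**Lemma 3.2** *If $T(g_0,g)\le\beta-\ell(g)$ for all $g$, with $\ell\ge0$, then a $\delta$-winner $\hat g$ satisfies $\ell(\hat g)\le2\beta+\delta$.*

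*Proof:* One has $\ell(\hat g)-\beta\le T(\hat g,g_0)\le\sup_gT(g_0,g)+\delta\le\beta+\delta$. □

The $\epsilon_i$ below are independent random signs. Symmetrization, contraction, Sudakov's inequality and the bound

$$E\max_{j\le N}\sum_i\epsilon_iu_{ij}\le\Big(2\log N\,\max_j\sum_iu_{ij}^2\Big)^{1/2}$$

are used freely; see Ledoux and Talagrand (1991). I also use the following inequality of Klein and Rio (2005). Let $Z=\sup_g\sum_i\xi_i(g)$ over a countable set, where the processes $\xi_i$ are independent, centered and bounded by 1, and $\sum_i\operatorname{Var}\xi_i(g)\le v$ for all $g$. Then for $x>0$,

$$\Pr(Z\ge EZ+x)\le\exp\{-x^2/(2v+4EZ+3x)\}. \tag{3.1}$$

## 4 Paired Comparisons

The index describes only nearly fair comparisons, whereas the data may be very lopsided. The next lemma bridges the gap. It treats small differences of log odds with a net, and large differences by uniform convergence.

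Fix points $z_i$, $i\in I$, with $|I|\le n$, carrying independent labels $B_i\sim$ Bernoulli$(\eta_i)$. Each label is revealed independently with probability $\pi$. Put

$$\ell(g,g')=\sum_{i\in I}H^2(\eta_g(z_i),\eta_{g'}(z_i)).$$

**Lemma 4.1** *There are universal $K\ge1$ and $c>0$ with the following property. Given $g_*\in\mathcal G$ and $s$ with $\pi s\ge K\Gamma$, there is an estimator $\hat g$ with values in $\mathcal B=\{g:\ell(g,g_*)\le s\}$ such that*

$$\Pr\{\ell(\hat g,g_0)>s/4\}\le e^{-c\pi s}$$

*whenever $g_0\in\mathcal B$ and $\sum_{i\in I}H^2(\eta_i,\eta_{g_0}(z_i))\le s/K$.*

*Proof:* Constants $\tau,\theta\in(0,1)$ and $K$ will be chosen in this order. Replacing $(x,y,h)$ by $(y,x,-h)$ and flipping the label where needed, assume $q_i=\eta_{g_*}(z_i)\le1/2$. Let $Y_i$ indicate that label $i$ is revealed and equals 1. Sums run over $I$, and the index is mostly suppressed.

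*Step 1: the test functions.* Put

$$\psi(g,g')=\tanh\frac{a_{g'}-a_g}2=\frac{\eta_{g'}-\eta_g}{\eta_{g'}(1-\eta_g)+\eta_g(1-\eta_{g'})}.$$

For fixed $g$ this is $\varphi_{g'}$ at shifted handicaps, so Lemma 3.1 applies to it. The denominator is at most both $\eta_g+\eta_{g'}$ and $2-\eta_g-\eta_{g'}$. Hence

$$\sum(\eta_{g'}-\eta_g)\,\psi(g,g')\ge\ell(g,g')/2. \tag{4.1}$$

The denominator of $\psi(g_*,g)$ is at least $\max(q,\eta_g/2)\ge(q+\eta_g)/3$. So $q\,\psi(g_*,g)^2\le6H^2(q,\eta_g)$, and $\sum q\,\psi(g_*,g)^2\le6s$ on $\mathcal B$.

Let $\eta'$ stand for $\eta$ or for any $\eta_{g''}$ with $g''\in\mathcal B$. Then $\eta'\le2q+2H^2(\eta',q)$ and $\sum H^2(\eta',q)\le4s$. So for any vector $u$,

$$\sum\eta'u^2\le2\sum qu^2+8s\max u^2. \tag{4.2}$$

Since $|\psi|$ obeys the triangle inequality, (4.2) yields

$$\sum\eta'\psi(g,g')^2\le Cs,\qquad g,g'\in\mathcal B. \tag{4.3}$$

*Step 2: rounding.* Let $K\ge\tau^{-2}$. Lemma 3.1 gives a map $g\mapsto\bar g$ of $\mathcal B$ into itself, with at most $\exp(6\Gamma/\tau^2)$ values, such that $\sum q\{\psi(g_*,g)-\psi(g_*,\bar g)\}^2\le\tau^2s$. At each point,

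$$\min(\tau,|a_g-a_{\bar g}|)^2\le25\{\psi(g_*,g)-\psi(g_*,\bar g)\}^2+25\tau^2\psi(g_*,g)^2 .$$

Indeed, the first term suffices if $|a_g-a_{g_*}|\le1$, because $\tanh(\cdot/2)$ has slope at least $1/5$ on $[-2,2]$. Otherwise the second term suffices.

Let $\sigma(u)=\operatorname{sign}(u)(|u|-\tau)_+$ and define

$$\tilde\psi(g,g')=\psi(\bar g,\bar g')+\sigma\{\psi(g,g')-\psi(\bar g,\bar g')\}.$$

This is antisymmetric and lies between $\psi(g,g')$ and $\psi(\bar g,\bar g')$. Also

$$|\tilde\psi-\psi|(g,g')\le\min(\tau,|a_g-a_{\bar g}|)+\min(\tau,|a_{g'}-a_{\bar g'}|).$$

Thus (4.2) and (4.3) give

$$\sum\eta'\tilde\psi^2\le Cs,\qquad \sum\eta'(\tilde\psi-\psi)^2\le C\tau^2s. \tag{4.4}$$

Let $\hat g$ be a $\tau s$-winner on $\mathcal B$ for

$$T(g,g')=\sum\{Y/\pi-(\eta_g+\eta_{g'})/2\}\,\tilde\psi(g,g').$$

Put $Z=\sup_{g\in\mathcal B}\sum(Y-\pi\eta)\tilde\psi(g_0,g)$. Then

$$T(g_0,g)\le\frac Z\pi+\sum(\eta-\eta_{g_0})\tilde\psi-\frac12\sum(\eta_g-\eta_{g_0})\tilde\psi\le\frac Z\pi+C\tau s-\frac{\ell(g,g_0)}4 .$$

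The last step uses (4.1), (4.4), Cauchy-Schwarz, and the bounds

$$\sum\frac{(\eta-\eta_{g_0})^2}{\eta+\eta_{g_0}}\le2\tau^2s,\qquad \sum\frac{(\eta_g-\eta_{g_0})^2}{\eta_g+\eta_{g_0}}\le8s.$$

By Lemma 3.2, $\tau$ can be fixed so that $Z\le\tau\pi s$ implies $\ell(\hat g,g_0)\le s/4$.

*Step 3: the noise.* Fix one of the possible vectors $\bar\psi=\psi(\bar g_0,\bar g)$ and write $\psi_g=\psi(g_0,g)$. Put

$$Z'=\sup_{g\in\mathcal B}\sum(Y-\pi\eta)\{\bar\psi+\sigma(\psi_g-\bar\psi)\},\qquad W=\frac\Gamma\theta+\sup_{g\in\mathcal B}\sum Y(\psi_g^2+\bar\psi^2).$$

Let $F(u)$ be either $u^2$ or $\tau\sigma(u-\bar\psi)$. In both cases, on $[-1,1]$,

$$|F(u)|\le|u|+|\bar\psi|,\qquad |F(u)-F(u')|\le|u-u'|\,(|u|+|u'|+2|\bar\psi|).$$

Given $Y$, Lemma 3.1 with weights $Y_i$ provides a net of the $\psi_g$ of squared radius $\theta W$, with at most $e^{\Gamma/\theta}$ members. Passing to the net changes $\sum\epsilon YF(\psi_g)$ by at most $4\theta^{1/2}W$. The maximum over the net has conditional mean at most $2(2\Gamma W/\theta)^{1/2}\le\theta^{1/2}W+2\Gamma\theta^{-3/2}$. With $K\ge\theta^{-2}$, symmetrization therefore gives

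$$E\sup_g\sum(Y-\pi\eta)F(\psi_g)\le10\,\theta^{1/2}(EW+\pi s). \tag{4.5}$$

For $F(u)=u^2$ and small $\theta$, (4.3) and (4.5) imply $EW\le C\pi s$. For the other choice of $F$, (4.5) then gives $EZ'\le C\theta^{1/2}\pi s/\tau$. Fix $\theta$ so that this is at most $\tau\pi s/2$.

The variance parameter of $Z'$ is at most $C\pi s$, by (4.3). So (3.1) gives $\Pr(Z'>\tau\pi s)\le\exp(-c\tau^2\pi s)$. Sum over the at most $\exp(6\Gamma/\tau^2)$ values of $\bar\psi$, and take $K$ large. □

**Proposition 4.1** *Let $1\le k\le n$. Let $(z_i,\eta_i,B_i)$, $i\le k$, and $(z,\eta,B)$ be i.i.d., with $B\sim$ Bernoulli$(\eta)$ given $(z,\eta)$. There is an estimator $\hat\eta:\mathcal Z\to[0,1]$, based only on the $(z_i,B_i)$, such that for every such distribution and every $g_0\in\mathcal G$,*

$$EH^2(\hat\eta(z),\eta)\le C\{EH^2(\eta_{g_0}(z),\eta)+\Gamma/k\}.$$

*Proof:* Condition on the $(z_i,\eta_i)$, and put $b=\sum_{i\le k}H^2(\eta_i,\eta_{g_0}(z_i))$. Let $s_j=4^jK\Gamma$ and $\pi_j=2^{-j-1}$, and choose $J\ge1$ with $s_J\ge2k$.

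Start from a fixed member of $\mathcal G$ and run rounds $j=J,\dots,1$. Round $j$ applies Lemma 4.1 with $s_j$ and $\pi_j$ to the indices not yet revealed, with the current estimate as $g_*$. Given the past, the labels of these indices still have their original laws. Let $I_0$ be the set of indices never revealed, and $\ell_0$ the final value of $\ell(\hat g,g_0)$ on $I_0$.

Round $j$ moves the estimate by at most $s_j^{1/2}$ in the distance $\ell^{1/2}$. So if $g_0\in\mathcal B$ in round $j$, then $\ell_0\le9s_j$ whatever happens afterwards. This membership holds in round $J$. While $s_j\ge Kb$, it passes to the next round except with probability $\exp(-c2^{j-1}K\Gamma)$, and success in round 1 gives $\ell_0\le s_0$. Hence

$$E\ell_0\le9K(\Gamma+b)+\sum_{j\ge1}9s_j\exp(-c2^{j-1}K\Gamma)\le C(\Gamma+b).$$

To define $\hat\eta(z)$, replace $z_k$ by $z$, run the procedure conditionally on $k\in I_0$, and return $\eta_{\hat g}(z)$. The label of $z$ is not needed. The procedure treats all indices alike, and $\Pr(k\in I_0)\ge1/2$. Thus $EH^2(\hat\eta(z),\eta_{g_0}(z))\le2E\ell_0/k$, and the triangle inequality completes the proof. □

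## 5 A Rough Estimator for Any Design

**Proposition 5.1** *For every $\theta>0$ there is $K_\theta\ge3$, depending only on $\theta$, with the following property. Suppose $K_\theta\Gamma\le n$. For every design with $\mathcal G_w=\mathcal G$, there is an estimator $\tilde P_t=P_{t,\tilde g(t)}$ using at most $K_\theta\Gamma$ observations such that, for all $m$, $P$ and $g_0\in\mathcal G$,*

$$E\int\|\tilde P_t-P_t\|_1\,dm\le\theta+K_\theta v,\qquad\text{where } v=\int\|P_t-P_{t,g_0}\|_1\,dm .$$

*Proof:* Let $\delta\le1/4$ be small. Put $\xi=\delta^4$, $K_\theta=2\xi^{-4}$ and $N=\lceil K_\theta\Gamma\rceil$. The estimator uses $N-1$ observations. The claim is trivial if $v>\xi$, so assume $v\le\xi$.

For $1\le k\le N$ points $z_i$, apply Lemma 3.1 to $\nu=(n/k)\sum\delta_{z_i}$, with $s=n$ and squared radius $\xi^2n$. For point masses $\mu_i=\delta_{z_i}$ this gives

$$E\sup_g\sum_{i\le k}\epsilon_i\int\varphi_g\,d\mu_i\le\xi k+(2k\Gamma)^{1/2}/\xi\le2\xi N. \tag{5.1}$$

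By Jensen's inequality, (5.1) holds for arbitrary probability measures $\mu_i$ on $\mathcal Z$.

*Step 1: fitting the observed strata.* For a set $S$ of at most $N$ observations, let $\hat g_S$ be a $\xi N$-winner for

$$T(g,g')=\sum_{i\in S}\Big\{\frac{p_{t_i,g'}}{p_{t_i,g}+p_{t_i,g'}}(X_i)-\frac12\Big\}.$$

Write $H_i(g)=H(P_{t_i,g},P_{t_i,g_0})$. I claim that

$$E\sum_{i\in S}H_i^2(\hat g_S)\le29\,\delta N. \tag{5.2}$$

Fix $t$ and $g$. Let $P_0=P_{t,g_0}$, $R=p_{t,g}/p_{t,g_0}$ and

$$s(x)=\frac{R(x)}{1+R(x)},\qquad U(x)=\int\frac{R(x)}{R(x)+R(y)}\,P_0(dy).$$

The integrand equals $\eta_g(x,y,g_0(x)-g_0(y))$. Its integral over any square $A\times A$ is $P_0(A)^2/2$. So $U$ has mean $1/2$ under $P_0$, and taking $A=\{U\le u\}$ gives $P_0(U\le u)\le2u$. Likewise $P_0(U\ge1-u)\le2u$.

A prime will denote evaluation at $y$. Since $\int(R'-1)\,dP_0=0$ and $R+R'\le(1+R)(1+R')$,

$$U-s=\frac R{(1+R)^2}\int\frac{(R'-1)^2}{R+R'}\,P_0(dy)\ge s(1-s)^2H^2,$$

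where $H=H(P_{t,g},P_0)$. If $\delta\le U\le1-\delta$, then either $U-s\ge\delta/2$ or $\delta/2\le s\le1-\delta$. In both cases $U-s\ge\delta^3H^2/2$.

Let $\chi$ equal 1 outside $[\delta,1-\delta]$, equal 0 on $[2\delta,1-2\delta]$, and be linear in between. Then $\int\chi(U)\,dP_0\le8\delta$, and at every $x$,

$$H^2\le2\delta^{-3}(U-s)+2\chi(U). \tag{5.3}$$

Couple each $X_i$ with $X_i^0\sim P_{t_i,g_0}$ so that the number $M$ of mismatches has mean at most $Nv/2$. Let $U_i(g)$ and $s_i(g)$ be the functions above at $(t_i,X_i^0)$. Symmetrization, contraction and (5.1) give

$$EW\le2\xi N\quad\text{for } W=\sup_g\sum_{S}\{U_i(g)-\tfrac12\},\qquad E\sup_g\sum_S\chi(U_i(g))\le8\delta N+2\xi N/\delta .$$

Now $T(g_0,g)\le W+M-\sum_S(U_i-s_i)(g)$. By Lemma 3.2,

$$\sum_S(U_i-s_i)(\hat g_S)\le2W+2M+\xi N,$$

and the right side has mean at most $6\xi N$. Summing (5.3) proves (5.2).

*Step 2: voting at a new stratum.* The fit $\hat g_S$ may be poor at an unobserved $t$, so it is used only to judge comparisons. For $g_1,g_2\in\mathcal G$ put $\bar p=p_{t,g_1}+p_{t,g_2}$ and

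$$A_t(g;g_1,g_2)=\iint\varphi_g\Big(x,y,\log\frac{\bar p(x)}{\bar p(y)}\Big)\,P_{t,g_2}(dx)\,P_{t,g_1}(dy).$$

This is antisymmetric in $(g_1,g_2)$. Let $r=p_{t,g_1}/\bar p$, $u=p_{t,g}/\bar p$ and $\lambda=P_{t,g_1}+P_{t,g_2}$. Symmetrizing in $(x,y)$ gives

$$A_t(g;g_1,g_2)=-\frac12\iint\frac{u-u'}{u+u'}\,(r-r')\,d\lambda\,d\lambda .$$

As $r+r'\le2$ and $\lambda$ has mass 2,

$$A_t(g_1;g_1,g_2)\le-\int(r-\tfrac12)^2d\lambda\le-\tfrac14H^2(P_{t,g_1},P_{t,g_2}). \tag{5.4}$$

Moreover,

$$\Big|\frac{u-u'}{u+u'}-\frac{r-r'}{r+r'}\Big|=\frac{2|ur'-u'r|}{(u+u')(r+r')}\le\frac{2(|u-r|+|u'-r'|)}{r+r'} .$$

Therefore, for every $g_2$,

$$|A_t(g;g_1,g_2)-A_t(g_1;g_1,g_2)|\le4\|P_{t,g}-P_{t,g_1}\|_1\le8H(P_{t,g},P_{t,g_1}). \tag{5.5}$$

Let $\bar A_t(g_1,g_2)$ be the average of $A_t(\hat g_S;g_1,g_2)$ over all subsets $S$ of the $N-1$ observations. Let $\tilde g(t)$ be a $\delta$-winner for $\bar A_t$. By (5.4) and Lemma 3.2,

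$$H^2(\tilde P_t,P_{t,g_0})\le8\beta(t)+4\delta,\qquad \beta(t)=\sup_{g'}\{\bar A_t(g_0,g')-A_t(g_0;g_0,g')\}. \tag{5.6}$$

*Step 3: leaving one out.* Take $N$ observations, and let $\beta_i$ be $\beta(t_i)$ computed from the other $N-1$. Then $E\int\beta\,dm=N^{-1}E\sum\beta_i$.

Fix the data and any $g_1',\dots,g_N'\in\mathcal G$, and put

$$F_i(g)=A_{t_i}(g;g_0,g_i')-A_{t_i}(g_0;g_0,g_i').$$

Let $S=\{i:\epsilon_i=-1\}$. The sum $\sum\beta_i$ is the supremum over the $g_i'$ of $2E_\epsilon\sum_{i\notin S}F_i(\hat g_S)$. By (5.5),

$$\sum_{i\notin S}F_i(\hat g_S)\le\sup_g\sum_{i\le N}\epsilon_iF_i(g)+8\sum_{i\in S}H_i(\hat g_S).$$

The first term has $\epsilon$-mean at most $2\xi N$ by (5.1), and the second does not involve the $g_i'$. By (5.2) and Cauchy-Schwarz,

$$E\int\beta\,dm\le4\xi+16(29\delta)^{1/2}.$$

With (5.6) and $v\le\xi$, this proves the proposition once $\delta$ is small in terms of $\theta$. □

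## 6 From Pairs to General Designs

Let $P_t=p(t,\cdot)w_t$ be the true laws, and fix $g_0\in\mathcal G$. Put $b=L(P_{\cdot,g_0})$ and $\omega_k=b+\Gamma/k$ for $1\le k\le n$.

A *reference* is a family of laws $Q_t=q(t,\cdot)w_t$ with $q$ measurable, positive and finite. Given a reference, let $r=p/q$ and

$$u_t(P)=\int(\sqrt r-4)_+^2\,dQ_t\le\int(p-16q)_+\,dw_t,\qquad u(Q)=\int u_t(P)\,dm .$$

Thus $u(Q)$ measures the part of the truth that $Q$ fails to cover.

Observations are turned into comparisons as follows. For each $(t_i,X_i)$, draw $Y_i\sim Q_{t_i}$ and a fair coin $B_i$. Let $(x_i,y_i)=(X_i,Y_i)$ if $B_i=1$, and $(Y_i,X_i)$ otherwise. Put

$$z_i=\big(x_i,\ y_i,\ \log q(t_i,x_i)-\log q(t_i,y_i)\big). \tag{6.1}$$

Given $t$, the pair has the law $\frac12(r+r')\,dQ_t\,dQ_t$. Given $t$ and the pair, the label equals 1 with probability $\eta=r/(r+r')$. If $P_t=P_{t,g}$, then $\eta=\eta_g(z)$, since the normalizing integral cancels.

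Apply Proposition 4.1 to $k$ such comparisons, and regard $\hat\eta$ as a function of $(t,x,y)$ through (6.1). Let $d_t(P)$ be the mean of $H^2(\hat\eta,\eta)$ under the law of the pair. Writing

$$\|F\|_*^2=\tfrac12\iint|F|^2dQ_t\,dQ_t,\qquad \mathbf a=(\sqrt r,\sqrt{r'}),\qquad \mathbf e=(\sqrt{\hat\eta},\sqrt{1-\hat\eta}),$$

one has $d_t(P)=\|\mathbf a-|\mathbf a|\mathbf e\|_*^2$. This formula defines $d_t$ for any law dominated by $w_t$, and shows that $d_t^{1/2}$ is 2-Lipschitz in Hellinger distance.

The same Lipschitz property, with $\eta_{g_0}$ in place of $\hat\eta$, shows that the mean of $H^2(\eta_{g_0},\eta)$ is at most $4b$. So Proposition 4.1 gives

$$E\bar d\le C\omega_k,\qquad \bar d=\int d_t(P)\,dm. \tag{6.2}$$

**Lemma 6.1** *From a reference $Q$ and $k$ observations one can construct $\hat P_t=P_{t,\hat g(t)}$ with $EL(\hat P)\le C_1\{u(Q)+\omega_k\}$, where $C_1$ is universal.*

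*Proof:* Put $e_t=u_t^{1/2}+d_t^{1/2}$, which is 3-Lipschitz in Hellinger distance. I first show that any two laws dominated by $w_t$ satisfy

$$H(P_1,P_2)\le10\{e_t(P_1)+e_t(P_2)\}. \tag{6.3}$$

Let $a_j=(dP_j/dQ_t)^{1/2}$ and $\bar a_j=\min(a_j,4)$. Use boldface for the vector of values at $(x,y)$, and $\wedge$ for the determinant of two plane vectors. Lagrange's identity reads

$$\|\mathbf f_1\wedge\mathbf f_2\|_*^2=\|f_1\|^2\|f_2\|^2-\langle f_1,f_2\rangle^2,$$

with norms and inner product in $L^2(Q_t)$. As $\|a_j-\bar a_j\|^2=u_t(P_j)$, it gives

$$2^{-1/2}H(P_1,P_2)\le\|\mathbf a_1\wedge\mathbf a_2\|_*\le\|\bar{\mathbf a}_1\wedge\bar{\mathbf a}_2\|_*+u_t(P_1)^{1/2}+u_t(P_2)^{1/2}.$$

Since $|\mathbf e|=1$ and $|\bar{\mathbf a}_j|\le4\sqrt2$, the subadditivity of $|\sin|$ yields

$$|\bar{\mathbf a}_1\wedge\bar{\mathbf a}_2|\le4\sqrt2\,\big(|\bar{\mathbf a}_1\wedge\mathbf e|+|\bar{\mathbf a}_2\wedge\mathbf e|\big).$$

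Finally, $|\bar{\mathbf a}_j\wedge\mathbf e|\le|\mathbf a_j-\bar{\mathbf a}_j|+\big|\mathbf a_j-|\mathbf a_j|\mathbf e\big|$, whose norm is at most $e_t(P_j)$. This proves (6.3).

The number $e_t(P_{t,g})$ is observable. Let $\hat g(t)$ minimize it within $(\Gamma/k)^{1/2}$. By (6.3),

$$H(\hat P_t,P_t)\le10\{2e_t(P_t)+3H(P_t,P_{t,g_0})+(\Gamma/k)^{1/2}\}.$$

Square, integrate and apply (6.2). □

**Lemma 6.2** *Let $\theta>0$ and $K_\theta\Gamma\le n$. From a reference $Q$ and $2k$ observations one can construct a reference $Q^+$ with*

$$Eu(Q^+)\le32\,\theta L(Q)+C_\theta\,\omega_k,$$

*where $C_\theta$ depends only on $\theta$.*

*Proof:* Use the first $k$ observations to obtain $\hat\eta$. Put

$$U(x)=\int\eta\,Q_t(dy),\qquad \hat U(x)=\int\hat\eta\,Q_t(dy),\qquad A_t=\{x:\hat U(x)>3/4\}.$$

Jensen's inequality gives $U\ge r/(1+r)$ and $\int(\hat U-U)^2dP_t\le2d_t(P)$. It also gives

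$$\int(U-\tfrac12)^2dP_t\le\frac18\iint\frac{(r-r')^2}{r+r'}\,dQ_t\,dQ_t\le\frac14\iint(\sqrt r-\sqrt{r'})^2\,dQ_t\,dQ_t\le\frac12H^2(P_t,Q_t).$$

By Chebyshev's inequality,

$$\int P_t(\{r>7\}\setminus A_t)\,dm\le128\,\bar d,\qquad \alpha:=\int P_t(A_t)\,dm\le64\,\bar d+16L(Q). \tag{6.4}$$

Condition on $\hat\eta$. Of the next $k$ observations, retain those with $X_i\in A_{t_i}$. If $\alpha>0$, they form another biased sample. Its design is $1_{A_t}w_t$ on $\{t:w_t(A_t)>0\}$, its stratum law is $P_t(A_t)\,m(dt)/\alpha$, and its conditional laws are $P_t(\cdot\mid A_t)$. With $p_0=p_{t,g_0}$, its misspecification $v$ in the sense of Proposition 5.1 satisfies

$$\alpha v\le2\iint_{A_t}|p-p_0|\,dw_t\,dm\le4(\alpha b)^{1/2}+2b. \tag{6.5}$$

Let $\tilde P$ be the estimator of Proposition 5.1 for this sample, with density $\tilde p$ relative to $w_t$. Set $\tilde P_t=Q_t$ if $w_t(A_t)=0$ or if fewer than $K_\theta\Gamma$ observations are retained. The retained number $M$ has $E(M+1)^{-1}\le1/(k\alpha)$, so the latter event has probability at most $2K_\theta\Gamma/(k\alpha)$.

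Define $Q^+=(Q+\tilde P)/2$. Then

$$(p-16q^+)_+\le p\,1_{\{r>7\}\setminus A_t}+|p-P_t(A_t)\tilde p|\,1_{A_t}.$$

The $w_t$-integral of the last term is at most $P_t(A_t)\|P_t(\cdot\mid A_t)-\tilde P_t\|_1$. Hence

$$E\{u(Q^+)\mid\hat\eta\}\le128\,\bar d+\alpha(\theta+K_\theta v)+4K_\theta\Gamma/k\le128\,\bar d+2\theta\alpha+C_\theta\,\omega_k,$$

where the last step uses (6.5). If $\alpha=0$, only the term $128\,\bar d$ is present. Now apply (6.4) and (6.2). □

*Proof of Theorem 2.1(b):* Fix $\theta=1/(128C_1)$. If $K_\theta\Gamma>n$, the bound is trivial because $L\le2$.

Otherwise let $J$ be the largest integer with $3(2^{J+1}-1)\le n$, so that $2^J>n/12$. Start from a fixed member of the model. In round $j=0,\dots,J$, take $3\cdot2^j$ fresh observations. Apply Lemma 6.2 to the current estimate, and then Lemma 6.1 to the resulting reference, both with $k=2^j$. The expected losses satisfy

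$$L_j\le\tfrac14L_{j-1}+C(b+2^{-j}\Gamma),\qquad L_{-1}\le2 .$$

Hence $L_J\le C(b+\Gamma/n)$. The construction uses neither $m$ nor $g_0$, so $b$ may be replaced by its infimum over $g_0$. □

Note that for a singleton $\mathcal T$, the estimate is a member of the model.

## 7 Sequential Designs

Now let each $t_i$ be drawn by an arbitrary rule that may depend on $g$ and on the earlier observations. After seeing $t_i$, a forecaster announces a law $\hat P_i$, and then $X_i\sim P_{t_i,g}$ is observed. Let $S_n(\mathcal G,w)$ be the minimax value of $E\sum_{i\le n}H^2(\hat P_i,P_{t_i,g})$, the supremum being over rules and $g\in\mathcal G_w$.

Let $s_n(\mathcal G)$ be the corresponding minimax value of $E\sum_{i\le n}\{\hat\eta_i-\eta_g(z_i)\}^2$, for sequentially chosen $z_i\in\mathcal Z$ with labels $B_i\sim$ Bernoulli$(\eta_g(z_i))$.

**Assumption A.2.** There are a reference $Q^0$ and a finite measurable function $\kappa$ with $\mathrm{KL}(P_{t,g},Q_t^0)\le\kappa(t)$ for all $t$ and all $g\in\mathcal G_w$.

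A.2 holds for every class when each $w_t$ has finite support, of whatever size. The size of $\kappa$ does not enter the bound.

**Theorem 7.1** *For every class $\mathcal G$ and every $n$,*

$$s_n(\mathcal G)\le\sup_wS_n(\mathcal G,w)\le8\,s_n(\mathcal G),$$

*where the supremum is over designs satisfying A.2.*

*Proof:* The first inequality follows from Example 1.3 and $|\eta-\eta'|\le H(\eta,\eta')$. For the second, take any forecaster of comparisons. It will be used to reweight a reference repeatedly, an idea that appears in Tu (2007).

At step $i$, let $\hat\eta(\cdot)$ be its current forecast function. Put

$$\tilde\eta(x,y,h)=\tfrac12\{\hat\eta(x,y,h)+1-\hat\eta(y,x,-h)\}.$$

Write $P=P_{t_i,g}$, fix $\alpha\in(0,1)$, and let $N=1+\lceil\kappa(t_i)/\alpha^2\rceil$. Starting from $Q_0=Q^0_{t_i}$, define for $0\le k<N$

$$f_k(x)=\int\Big\{\tilde\eta\Big(x,y,\log\frac{q_k(x)}{q_k(y)}\Big)-\frac12\Big\}Q_k(dy),\qquad q_{k+1}=(1+\alpha f_k)\,q_k .$$

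The integrand is antisymmetric, so $\int f_k\,dQ_k=0$ and each $Q_k$ is a probability law. Now $\int\log(q_N/q_0)\,dP\le\kappa(t_i)$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence

$$N^{-1}\sum_{k<N}\int f_k\,dP\le2\alpha. \tag{7.1}$$

Let $r=dP/dQ_k$ and $\eta=r/(r+r')$. Let $\langle\cdot\rangle_k$ denote the mean under $\frac12(r+r')\,dQ_k\,dQ_k$. By antisymmetry,

$$\int f_k\,dP=2\big\langle(\tilde\eta-\tfrac12)(\eta-\tfrac12)\big\rangle_k\ge\big\langle(\eta-\tfrac12)^2\big\rangle_k-\big\langle(\tilde\eta-\eta)^2\big\rangle_k .$$

The first term on the right equals $\frac18\iint(r-r')^2/(r+r')\,dQ_k\,dQ_k$. By convexity in $r'$ it is at least $\Delta(P,Q_k)/8$. The subtracted term is at most $\langle(\hat\eta-\eta)^2\rangle_k$. Announce $\hat P_i=N^{-1}\sum_{k<N}Q_k$. By (7.1) and the convexity of $H^2$,

$$H^2(\hat P_i,P)\le8N^{-1}\sum_{k<N}\big\langle(\hat\eta-\eta)^2\big\rangle_k+16\alpha. \tag{7.2}$$

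After $X_i$ arrives, choose $k$ uniformly, form the comparison (6.1) against $Q_k$, and give $(z_i,B_i)$ to the forecaster of comparisons. Given $z_i$ and the past, $B_i$ is Bernoulli$(\eta_g(z_i))$, so this is a legitimate sequence of comparisons. The average in (7.2) is that forecaster's conditional expected loss at step $i$. Sum over $i$, take the infimum over forecasters, and let $\alpha\to0$. □

## 8 Smoothing Spline Classes

Let $\mathcal H=J_\perp\oplus\mathcal H_J$ be a space of measurable functions. Here $J_\perp$ is finite dimensional, and $\mathcal H_J$ is a separable reproducing kernel Hilbert space with a bounded kernel. Let $J(g)$ be the squared norm of the component of $g$ in $\mathcal H_J$, and let $\mathcal G_B=\{g:J(g)\le B^2\}$ for $B>0$. The component in $J_\perp$ is unrestricted.

To verify A.1, note that membership in $\mathcal G_w$ depends only on the component in $J_\perp$, and confines it to a convex set. Each normalizing integral is continuous on the relative interior of that set and along segments in it. By Scheffé's lemma, countable dense subsets of the relative interior and of the ball of $\mathcal H_J$ suffice.

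Write $\partial g(x,y)=g(x)-g(y)$. For a finitely supported probability $\mu$ on $\mathcal X^2$, put $V_\mu(g)=\int(\partial g)^2d\mu$. Gu's quadratic form is $V_\mu/2$ with $\mu=\int P_t\otimes P_t\,dm$.

Let $\rho_k(\mu)$ be the $k$th smallest eigenvalue of $J$ with respect to $V_\mu$. That is, $\rho_k(\mu)$ is the least $\rho$ such that $J\le\rho V_\mu$ on some $k$-dimensional subspace where $V_\mu$ is positive definite, and it is $\infty$ if there is no such subspace. Put $\rho_k=\inf_\mu\rho_k(\mu)$.

**Theorem 8.1** *For all such $\mathcal H$, all $B>0$ and all $n$,*

$$c\,e_n\le R_n(\mathcal G_B)\le C\,e_n,\qquad e_n=\sup_{k\ge1}\min\{1,\ k/n,\ B^2/\rho_k\}.$$

The constants depend neither on the kernel nor on $J_\perp$. The proof needs an entropy bound for linear spaces. Its sampling step follows Cohen et al. (2015).

**Lemma 8.1** *Let $g_1,\dots,g_N$, $N\ge2$, lie in a linear space $\mathcal L$ of dimension $d\ge1$. If $\|\varphi_{g_j}\|_\nu^2\le s$ and $\|\varphi_{g_i}-\varphi_{g_j}\|_\nu^2\ge\delta>0$ for $i\ne j$, then $\log N\le Cds/\delta$.*

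*Proof:* Let $Z_j=\{|a_{g_j}|\le1\}$. Since $\min(1,a^2)\le5\tanh^2(a/2)$, both $\nu(Z_j^c)$ and $\int_{Z_j}a_{g_j}^2\,d\nu$ are at most $5s$.

Let $S$ be a Poisson process with intensity $(d/s)\nu$. Put $\|g\|_S^2=\sum_{z\in S}\partial g(z)^2$ and

$$\tau(z,S)=\sup\{\partial g(z)^2:\ g\in\mathcal L,\ \|g\|_S^2+\partial g(z)^2\le1\}\in[0,1].$$

The numbers $\tau(z,S-\delta_z)$, $z\in S$, are the diagonal entries of a projection of rank at most $d$, so they sum to at most $d$.

The event $S\subset Z_j$ has probability at least $e^{-5d}$, and given it $S$ is Poisson on $Z_j$. Under this conditioning, Mecke's formula gives $E\int_{Z_j}\tau\,d\nu\le s$. So $E\int\tau\,d\nu\le6s$, and also $E\sum_Sa_{g_j}^2\le5d$. By Markov's inequality, the event

$$\int\tau\,d\nu\le24s,\qquad \sum_Sa_{g_j}^2\le20d$$

has unconditional probability at least $e^{-5d}/2$. Hence some $S$ satisfies these inequalities for at least $Ne^{-5d}/2$ indices $j$. Keep those indices. They satisfy $\|g_i-g_j\|_S^2\le80d$.

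The set $\{\tau>1/2\}$ has $\nu$-mass at most $48s$. The $\varphi_g$, $g\in\mathcal L$, form a bounded VC-subgraph class, with $L^2$ covering numbers at most $(C/\epsilon)^{Cd}$ under any probability (van der Vaart and Wellner, 1996, Section 2.6). So the kept indices split into at most $(Cs/\delta)^{Cd}$ groups, each of squared diameter at most $\delta/2$ on that set.

Within a group, the $\partial g_j$ then have squared separation at least $2\delta$ on $\{\tau\le1/2\}$. There $\partial g(z)^2\le2\tau(z,S)\|g\|_S^2$, so their Gaussian width in $L^2(\nu)$ is at most $(80d\cdot48s)^{1/2}$. By Sudakov's inequality, a group has at most $\exp(Cds/\delta)$ members. Since $\delta\le4s$, the lemma follows. □

*Proof of Theorem 8.1:* By Theorem 2.1, it suffices to compare $\Gamma_n$ with $ne_n$.

For the upper bound assume $e_n<1$, and let $k=\lfloor ne_n\rfloor+1$, so that $B^2/\rho_k\le e_n$. Take $\nu$ and $g_1,\dots,g_N$ as in (2.1), with squared separation $\delta>4ne_n$. Let $\mu$ be the normalized marginal of $\nu$ on $\mathcal X^2$, and diagonalize $J$ with respect to $V_\mu$.

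Projecting on the first $k-1$ eigenfunctions moves each $\varphi_{g_j}$ by at most $(ne_n)^{1/2}/2<\delta^{1/2}/4$. Since $\delta\le4\log N$, the projections have squared separation at least $\delta/4$ and squared norms at most $3\log N$. Lemma 8.1 gives $\delta\le C(k-1)\le Cne_n$.

For the lower bound, fix $k$ and $\mu$ with $\rho_k(\mu)<\infty$, and put $\gamma^2=\min\{1,B^2/\rho_k(\mu)\}$. By continuity, $\mu$ may be taken uniform on a finite list of pairs, with repetitions allowed. Apply $\partial$ to the first $k$ eigenfunctions, normalized in $V_\mu$. This assigns to each pair a vector in $\mathbb R^k$, and these vectors have second moment matrix $I$.

The restricted invertibility theorem of Spielman and Srivastava (2012) states that some $k'=\lfloor k/4\rfloor$ vectors of such a list have Gram matrix at least $(k/4)I$. If $k<4$, take instead $k'=1$ and a vector of squared length at least $k$. Every pattern of values $\pm\gamma$ on these $k'$ pairs is then attained by $\partial g$ for some $g$ in the span with $V_\mu(g)\le\gamma^2$. Such a $g$ lies in $\mathcal G_B$.

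Choose $N\ge e^{k'/8}$ patterns at mutual Hamming distance at least $k'/4$. Let $\tau=\tanh(\gamma/2)$, and let $\nu$ be uniform on the pairs, with $h=0$ and mass $\min\{n,k'/(8\tau^2)\}$. Then (2.1) gives

$$\Gamma_n\ge\min(n\tau^2,k'/8)\ge c\min(n\gamma^2,k).$$

Take the supremum over $\mu$ and $k$. □

If $\rho_k\asymp k^r$ for large $k$ and $B$ is fixed, the order is $n^{-r/(r+1)}$. This is the value of Gu's bound $n^{-1}\lambda^{-1/r}+\lambda$ at the best $\lambda$, now uniform over designs. If $\mathcal H_J=\{0\}$, the order is $\min(1,d/n)$, where $d$ is the dimension of $J_\perp$ modulo constants.

For cubic splines, $J(g)=\int_0^1(g'')^2$, one has $\rho_1=0$ and $\rho_k\asymp k^4$ for $k\ge2$. Indeed, $k$ disjoint bumps give $\rho_k\le Ck^4$. Conversely, choose $k$ knots, including 0 and 1, so that each open gap has length and marginal $\mu$-masses at most $C/k$. Every $k$-dimensional subspace has a nonzero member that is constant on the knots, and it satisfies $V_\mu\le Ck^{-4}J$. Hence, with universal constants and for all $B>0$,

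$$R_n(\mathcal G_B)\asymp\min\{1,\ n^{-1}+B^{2/5}n^{-4/5}\}.$$

The last example shows why the usual tools cannot give Theorem 2.1. Its final part adapts a construction of Daniely and Shalev-Shwartz (2014).

**Example 8.1** *A single spike.* Let $\mathcal X=\{0,1,2,\dots\}$, $g_j=20j\,1_{\{j\}}$ and $\mathcal G=\{g_j:j\ge1\}$. Then $R_n(\mathcal G)\asymp(\log n)/n$ for $n\ge4$.

To see this, put mass $\log N$ at each $(j,0,0)$ with $j\le N=\lfloor n^{1/2}\rfloor$. This shows $\Gamma_n\ge\log N$. Conversely, let $\nu_j$ be the mass of the pairs containing $j$, so that $\sum\nu_j\le2n$. The squared distance between $\varphi_{g_i}$ and $\varphi_{g_j}$ is at most $4(\nu_i+\nu_j)$. A squared separation $\delta\ge1$ thus forces $N\le16n+1$, and $\delta\le4\log N$.

On three pairs the $\partial g_j$ take at most seven different values, so three pairs cannot be shattered. The fat-shattering dimension of the differences is therefore 1 or 2 at every scale. The same holds for a line or plane of functions modulo constants, whose rate is $1/n$.

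For the single measure with $w\{0\}=1$ and $w\{j\}=\epsilon e^{-20j}$, the infinitely many laws of the model are at mutual squared Hellinger distance of order $\epsilon$. So the local entropy can be infinite at any prescribed small scale.

Finally, every estimator of the form $P_{t,\hat g}$, with one $\hat g\in\mathcal G$ for all $t$, has maximum risk above $1/3$ under the following design. Let $|\mathcal T|=8n$, and index the subsets $A\subset\mathcal T$ of size $2n$ by distinct integers $j(A)\ge1$. Put $w_t\{0\}=1$ and $w_t\{j\}=e^{-10j}$, except that $w_t\{j(A)\}=0$ for $t\in A$. Draw $A$ uniformly, let $m$ be uniform on $A$, and let $g=g_{j(A)}$.

Given the $t_i$, the $X_i$ carry no information about $A$. Any $g_j$ incurs $H^2\ge1$ at each $t\in A$ with $w_t\{j\}>0$, and at most $2n$ strata have $w_t\{j\}=0$. At least half of $A$ is unobserved, and that part is uniformly distributed among at least $7n$ strata. The expected loss is therefore at least $\frac12\cdot\frac57>\frac13$. □
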